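# Mixed Stationary Points of Smooth Non-Convex Min-Max Problems Lie Between UEOPL and CLS at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time complexity of finding a first-order stationary solution of a weakly-convex-weakly-concave min-max problem when the players may randomize. The objective is given by a program, each domain is a Euclidean ball or a cube, the accuracy is inverse polynomial, and a solution is an explicit list of weighted points. Without randomization, the smooth problem over cubes is known to be PPAD-complete. We prove that once the maximizing player may randomize, the problem is in PLS, with no smoothness or Minty condition. For smooth objectives it is therefore in CLS. We also prove that it is UEOPL-hard, even when both players randomize with correlation and the objective is smooth on balls. A polynomial-time algorithm would thus solve simple stochastic games and P-matrix linear complementarity problems in polynomial time. Finally, we prove that under black-box reductions the smooth problem lies strictly between UEOPL and CLS.

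## 1 Introduction

This paper studies how hard it is to compute a first-order solution of

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y), \tag{1}$$

where $f$ is non-convex in $x$, non-concave in $y$, and the players are allowed to randomize. Problems of the form (1) arise in adversarial training and generative modeling.

Liu, Rafique, Lin and Yang [1] asked whether a nearly stationary point of (1) can be found in polynomial time. Their stagewise proximal method does so when $f$ is weakly convex in $x$ and concave in $y$. Their extended abstract states the same bound when $f$ is only weakly concave in $y$, but the full version [2] assumes that a Minty variational inequality has a solution. Some extra assumption is necessary. Following a hardness result for coupled constraints [3], the smooth problem over cubes was shown to be PPAD-complete [4, 5] and to require exponentially many queries [6].

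These results concern a single pair $(x,y)$. The classical remedy for non-convexity in a game is randomization, which is used in mixtures of generative networks [7], particle methods [8], and methods that track several adversaries [9]. Efficient algorithms are known when the players' deviations are restricted, for example to linear maps or gradient fields [10, 11, 12]. Those guarantees do not make the individual strategies in the support stationary. Lower bounds for correlated equilibria of concave games [13] concern a different obstacle, since two-player zero-sum concave games are tractable.

We therefore ask *whether randomization makes a stationary solution of (1) computable in polynomial time and, if not, whether it makes the problem any easier.* We give the following answers for balls and cubes, inverse-polynomial accuracy, and explicitly listed distributions.

- **Randomization helps.** For weakly-convex-weakly-concave objectives, finding a stationary solution in which only $y$ is random is in PLS, the class of local search problems. For smooth objectives it is in CLS $=$ PPAD $\cap$ PLS [14]. Unlike the deterministic problem, it is not PPAD-hard unless PPAD $\subseteq$ PLS.
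- **The problem remains hard.** Even a correlated stationary solution of a smooth objective on balls is UEOPL-hard to find. The class UEOPL contains simple stochastic games, parity games and the P-matrix linear complementarity problem [15].
- **Both bounds are strict under black-box reductions.** No such reduction shows that the problem is CLS-hard, and none places it in UEOPL.

To our knowledge, these are the first results that locate this problem among the total search classes.

Several ingredients come from earlier work. Nested online learners appear in swap-regret algorithms [16, 17]. Games won by the player who is further along a hidden path appear in [18]. Paths are embedded through error-correcting codes in [19], and checkpoints along a line are familiar from pebbling reductions [20]. Our separations use the grid instances and gluing idea of [21] and the multi-collision idea of [22].

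## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $[z]_+=\max\{z,0\}$. A function $h$ is *$\rho$-weakly convex* if $h+\frac\rho2\|\cdot\|^2$ is convex. A *subgradient* of $h$ at $x\in\mathcal X$ is a vector $g$ with

$$h(u)\ge h(x)+\langle g,u-x\rangle-\tfrac\rho2\|u-x\|^2\quad\text{for all }u\in\mathcal X.$$

The set $\partial h(x)$ of subgradients thus includes the normal cone contribution of $\mathcal X$.

**Assumption 1.** *(1) Each of $\mathcal X,\mathcal Y$ is a unit Euclidean ball or a cube $[0,1]^d$. (2) $f$ is continuous and $|f|\le B$. (3) $f(\cdot,y)$ and $-f(x,\cdot)$ are $\rho$-weakly convex. (4) Given rational $(x,y)$ and $\xi>0$, a deterministic polynomial-time program returns, each to within $\xi$, the value $f(x,y)$ and a subgradient of norm at most $M$ for each function in (3).*

We call $f$ *smooth* if $\nabla f$ is $\rho$-Lipschitz and the subgradients in (4) are the gradients. An instance consists of the program, the two dimensions, and positive integers $B,M,\rho,1/\epsilon$. All these numbers are in unary. Assumption 1 is a promise, and a promise problem is in a class if it reduces to a problem in that class.

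Let $\sigma$ be a finitely supported distribution on $\mathcal X\times\mathcal Y$, and let $(X,Y)\sim\sigma$. For values $x$ of $X$ and $y$ of $Y$, put $f_x(u)=\mathbb E[f(u,Y)\mid X=x]$ and $f^y(v)=\mathbb E[f(X,v)\mid Y=y]$. The players' gains from a proximal step are

$$\gamma(x)=f_x(x)-\min_{u\in\mathcal X}\{f_x(u)+\rho\|u-x\|^2\},\qquad \gamma'(y)=\max_{v\in\mathcal Y}\{f^y(v)-\rho\|v-y\|^2\}-f^y(y).$$

Both are nonnegative. We call $\sigma$ *$\epsilon$-stationary* if

$$\mathrm{Gap}(\sigma):=\mathbb E[\gamma(X)+\gamma'(Y)]\le\epsilon^2/\rho. \tag{2}$$

We distinguish three search problems. The *one-sided* problem requires $X$ to be constant, the *mixed* problem requires $X$ and $Y$ to be independent, and the *correlated* problem has no restriction. A solution of each is a solution of the next.

The following lemma relates (2) to the usual notions. For a point mass, part (a) is near stationarity in the sense of [1], and $R$ in part (b) is the sum of the two first-order residuals used in [6].

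**Lemma 1.** *Suppose Assumption 1 holds, and let $D$ bound both diameters.*

*(a) Let $\sigma$ be one-sided and $\epsilon$-stationary, with atoms $(x,y_i)$ of weights $\nu_i$. There are $x^+,y_i^+$ with $\|x-x^+\|^2+\sum_i\nu_i\|y_i-y_i^+\|^2\le2\epsilon^2/\rho^2$ and*

$$\mathrm{Dist}^2\Big(0,\partial_x\sum_i\nu_if(x^+,y_i^+)\Big)+\sum_i\nu_i\,\mathrm{Dist}^2\big(0,\partial_y[-f(x^+,y_i^+)]\big)\le8\epsilon^2.$$

*(b) For smooth $f$, let $R(\sigma)=\mathbb E\max_u\langle\nabla f_X(X),X-u\rangle+\mathbb E\max_v\langle\nabla f^Y(Y),v-Y\rangle$. Then $\mathrm{Gap}\le R\le\mathrm{Gap}/s+3\rho D^2s$ for every $s\in(0,1]$.*

Our reductions start from the following problem.

**LINE$(b,H,\kappa)$.** There are *times* $0\le t<b^H$, where $b\ge2$, and *names* $w\in\{0,1\}^n$. One circuit decides whether $w$ is *valid* at time $t$, and another computes a name $\mathrm{next}(t,w)$. The name $0^n$ is valid at time $0$. The task is to find one of the following:

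- an *end*: a valid pair $(t,w)$ such that $t=b^H-1$ or $\mathrm{next}(t,w)$ is not valid at time $t+1$;
- a *collision*: $\kappa+1$ distinct names valid at the same time.

The next lemma is essentially contained in [15].

**Lemma 2.** *LINE$(2,H,1)$, with $H$ part of the input, is UEOPL-hard.*

Both lemmas are proved in Appendix A.

## 3 Nested Stagewise Subgradient Method

As in [1], each stage minimizes a proximal objective. The difference is that a stage obtains its $y$'s from stages one level below it. It then either certifies stationarity or passes a better $y$ to the level above.

Let $D\ge1$ be an integer bounding both diameters, and set

$$\delta=\frac{\epsilon^2}{6\rho},\quad G=M+2\rho D+1,\quad \eta=\frac{\delta}{2G^2},\quad T=\Big\lceil\frac{4G^2D^2}{\delta^2}\Big\rceil,\quad \xi=\frac{\delta\eta}{4D},\quad K=\Big\lfloor\frac{2B}{\delta}\Big\rfloor+3.$$

Write $\tilde f$ for the value computed to accuracy $\xi\le\delta$. All points lie on a fixed dyadic grid of polynomial bit length. The grid is fine enough that we can deterministically compute a feasible grid point $\mathrm{Step}(u,g)$ within $\xi$ of the projection of $u-\eta g$.

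Call $y$ a *$k$-reply* to $u$ if

$$\tilde f(u,y)\ge\theta_k:=-B+(k-1)\delta.$$

Every $y$ is a $0$-reply, and no $y$ is a $K$-reply.

A *state* consists of lists $\mathcal S_k=(y_{k,1},\dots,y_{k,t_k})$ with $t_k\le T$, for $0\le k<K$. The lists determine centers $c_k$ and iterates $u_{k,t}$ from the top down:

$$c_{K-1}=0,\qquad u_{k,1}=c_k,\qquad u_{k,t+1}=\mathrm{Step}(u_{k,t},\tilde g_{k,t}),\qquad c_{k-1}=u_{k,t_k+1}. \tag{3}$$

Here $\tilde g_{k,t}$ is the computed subgradient of $f(\cdot,y_{k,t})+\rho\|\cdot-c_k\|^2$ at $u_{k,t}$. A state is *legal* if every $y_{k,t}$ is a $k$-reply to $u_{k,t}$.

> **Algorithm 1. Nested Stagewise Subgradient Method**
>
> Start with empty lists and repeat:
>
> 1. If no list has $T$ entries, append $0$ to $\mathcal S_0$ and start the next iteration.
> 2. Otherwise let $k$ be the largest index with $t_k=T$. Run Ascent$(c_k,y)$ for every $y\in\mathcal S_k$.
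> 3. If some returned point is a $(k+1)$-reply to $c_k$, append the first such point to $\mathcal S_{k+1}$ and empty $\mathcal S_0,\dots,\mathcal S_k$.
> 4. Otherwise stop, and output the uniform distribution on $(c_k,y_{k,1}),\dots,(c_k,y_{k,T})$.

> **Algorithm 2. Ascent$(c,y)$**
>
> Set $v_1=y$ and $v_{i+1}=\mathrm{Step}(v_i,\tilde g_i)$, where $\tilde g_i$ is the computed subgradient of $-f(c,\cdot)+\rho\|\cdot-y\|^2$ at $v_i$. Return $v_1,\dots,v_T$.

The algorithm may run for exponentially many iterations. However, its state is short, and legality can be checked without knowing how the state was reached. This gives our first result, proved in Appendix B.

**Theorem 1.** *Under Assumption 1, the one-sided problem is in PLS. For smooth objectives it is in CLS. Algorithm 1 solves it in at most $(T+1)^K$ iterations, a number independent of the dimension when both domains are balls.*

## 4 Hardness and Separation Results

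We next turn a line into a game. Each strategy encodes a distribution over positions on the line, and the player who is further along wins. A position carries a few earlier checkpoints, and a small term in the objective attracts the opponent toward them.

Unless the strategies reveal an end or a collision, a noticeable fraction of any distribution points to a common checkpoint that is ahead of most of that distribution. We show that a stationary player must then be winning. Both players cannot be winning, which gives the next theorem. Its proof is in Appendix C.

**Theorem 2.** *From an instance of LINE$(b,H,\kappa)$, one can construct a smooth objective on two unit balls that satisfies Assumption 1 with $B=2$, $M=5$ and $\rho=21$, and has the following property. For*

$$\epsilon=\frac{10^{-5}}{b\,(H+1)^2\,\kappa^{H+1}},$$

*every correlated $\epsilon$-stationary distribution yields an end or a collision. Evaluating the objective and recovering the solution take time polynomial in $1/\epsilon$ and the input lengths, and use the circuits only as oracles.*

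With $b=2$ and $\kappa=1$ we have $1/\epsilon=O(H^2)$. Lemma 2 and Theorem 1 then give the following.

**Corollary 1.** *For smooth objectives under Assumption 1, the one-sided, mixed and correlated problems are all UEOPL-hard and in CLS.*

The sink-of-verifiable-line problem is a special case of LINE$(2,H,1)$. By [20], none of the three problems has a polynomial-time algorithm if sub-exponentially secure indistinguishability obfuscation and injective one-way functions exist.

For the mixed problem, describing the answer by efficient samplers does not help. Suppose $R(\mu\times\nu)\le\epsilon^2/(4\rho)$, and draw $m$ points from each of $\mu$ and $\nu$. Each averaged gradient has expected error at most $M/\sqrt m$, so the empirical product has expected $R$ at most $\epsilon^2/(4\rho)+2DM/\sqrt m$. For polynomial $m$, Markov's inequality and Lemma 1(b) make it $\epsilon$-stationary with probability at least $1/2$.

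It is natural to ask whether the problems are complete for either class. A deterministic reduction is *black-box* if it accesses the program or circuits of its input only through queries. The parameters of the new instance must depend only on those of the input and be polynomially bounded. Each evaluation in the new instance, and each conversion of a solution, may use polynomially many queries. Other computation is unrestricted. All the reductions above are black-box.

**Theorem 3.** *For each of the three problems under Assumption 1:*

*(a) There is a problem in CLS that has no black-box reduction to it, even if non-smooth objectives are allowed.*

*(b) It has no black-box reduction to Unique-End-of-Potential-Line, the problem defining UEOPL, even for smooth objectives on balls.*

The proof, in Appendix D, rests on the number of lines that can coexist. Theorem 2 tolerates two names at each time, which a reduction to UEOPL cannot. With arbitrarily many names, the maximizer can spread over unrelated lines and reach stationarity without revealing an end.

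## 5 Conclusion

At inverse-polynomial accuracy, randomizing one player moves smooth non-convex min-max optimization from PPAD-completeness into CLS. Randomizing both players, even with correlation, leaves it UEOPL-hard. We have not proved completeness for any class, and Theorem 3 rules out completeness for CLS or UEOPL only under black-box reductions. It remains open whether the three randomized problems are equivalent, and what their complexity is at exponentially small accuracy.

## References

[1] M. Liu, H. Rafique, Q. Lin, and T. Yang. Provable non-convex min-max optimization. *Smooth Games Optimization and Machine Learning Workshop, NIPS*, 2018.

[2] M. Liu, H. Rafique, Q. Lin, and T. Yang. First-order convergence theory for weakly-convex-weakly-concave min-max problems. *JMLR*, 2021.

[3] C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.

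[4] M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

[5] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

[6] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

[7] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.

[8] C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna. A mean-field analysis of two-player zero-sum games. *NeurIPS*, 2020.

[9] J. Hamm and Y.-K. Noh. K-beam minimax: Efficient optimization for deep adversarial learning. *ICML*, 2018.

[10] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng. On tractable Φ-equilibria in non-concave games. arXiv:2403.08171, 2024.

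[11] M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174, 2024.

[12] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.

[13] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.

[14] J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *STOC*, 2021.

[15] J. Fearnley, S. Gordon, R. Mehta, and R. Savani. Unique end of potential line. *Journal of Computer and System Sciences*, 2020.

[16] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.

[17] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

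[18] E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

[19] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[20] N. Bitansky, O. Paneth, and A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. *FOCS*, 2015.

[21] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Separations in proof complexity and TFNP. *FOCS*, 2022.

[22] S. Jain, J. Li, R. Robere, and Z. Xun. On pigeonhole principles and Ramsey in TFNP. *FOCS*, 2024.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[24] C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 1994.

[25] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 1999.

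## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) The function

$$\Gamma(u,\mathbf v)=\sum_i\nu_i\big[f(u,v_i)-\rho\|v_i-y_i\|^2\big]+\rho\|u-x\|^2$$

is $\rho$-strongly convex in $u$ and $\rho$-strongly concave in $\mathbf v$ for the $\nu$-weighted norm. Its saddle point $(x^+,\mathbf y^+)$ satisfies

$$\frac\rho2\Big(\|x-x^+\|^2+\sum_i\nu_i\|y_i-y_i^+\|^2\Big)\le\Gamma(x,\mathbf y^+)-\Gamma(x^+,\mathbf y)\le\mathrm{Gap}(\sigma).$$

The optimality conditions put $2\rho(x-x^+)$ and $2\rho(y_i-y_i^+)$ in the stated subdifferentials. Both bounds follow.

(b) Weak convexity gives $\gamma(x)\le\max_u\langle\nabla f_x(x),x-u\rangle$. Testing the point $x+s(u-x)$ and using smoothness gives $\gamma(x)\ge s\langle\nabla f_x(x),x-u\rangle-\frac32\rho s^2D^2$. Add the corresponding bounds for $y$ and take expectations. ∎

**Proof of Lemma 2.** An instance of Unique-End-of-Potential-Line [15] has circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^H-1\}$, with $P(0^n)=0^n\ne S(0^n)$ and $V(0^n)=0$. Its solutions include:

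1. any $w$ with $P(S(w))\ne w$;
2. any $w\ne S(w)$ with $P(S(w))=w$ and $V(S(w))\le V(w)$;
3. any distinct $w,w'$, neither fixed by $S$, with $V(w)=V(w')$ or $V(w)<V(w')<V(S(w))$.

Declare $w$ valid at $t$ if $S(w)\ne w$ and $V(w)\le t<\max\{V(S(w)),V(w)+1\}$. Let $\mathrm{next}(t,w)$ be $w$ if $t+1<V(S(w))$, and $S(w)$ otherwise. A collision is then a solution of type 3.

Let $(t,w)$ be an end, and put $w'=S(w)$. If $V(w')\le V(w)$, then $w$ has type 1 or 2. Otherwise $t<V(w')\le2^H-1$, so the next name is invalid. This forces $V(w')=t+1$ and $S(w')=w'$. If $P(w')\ne w$, then $w$ has type 1. If $P(w')=w$, then $w'$ has type 1. ∎

## Appendix B. Proof of Theorem 1

We use the regret bound of [23], with rounding included.

**Lemma 3.** *Let $u_{t+1}=\mathrm{Step}(u_t,\tilde g_t)$ with $\|\tilde g_t\|\le G$. For every $T'\ge T$ and feasible $u$,*

$$\frac1{T'}\sum_{t\le T'}\langle\tilde g_t,u_t-u\rangle\le\frac{3\delta}4.$$

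*If each $\tilde g_t$ is within $\xi$ of a subgradient of a convex function $F_t$ at $u_t$, then $\frac1{T'}\sum_t[F_t(u_t)-F_t(u)]\le\delta$.*

*Proof.* Projection is non-expansive, and rounding changes a squared distance by at most $2D\xi$. Hence

$$\|u_{t+1}-u\|^2\le\|u_t-u\|^2-2\eta\langle\tilde g_t,u_t-u\rangle+\eta^2G^2+2D\xi.$$

Summing bounds the first average by $D^2/(2\eta T')+\eta G^2/2+D\xi/\eta\le3\delta/4$. The subgradient error adds at most $\xi D\le\delta/4$. ∎

**The output is stationary.** Suppose Algorithm 1 stops in a legal state at level $k$. Write $c=c_k$ and $y_t=y_{k,t}$. Legality gives $f(u_{k,t},y_t)\ge\theta_k-\delta$. By Lemma 3,

$$\min_u\Big\{\frac1T\sum_tf(u,y_t)+\rho\|u-c\|^2\Big\}\ge\theta_k-2\delta.$$

Every point $v_i$ returned by Ascent$(c,y_t)$ has $f(c,v_i)\le\theta_{k+1}+\delta$. By Lemma 3 again,

$$\max_v\{f(c,v)-\rho\|v-y_t\|^2\}\le\theta_{k+1}+2\delta.$$

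Averaging over $t$ and subtracting gives $\mathrm{Gap}\le5\delta\le\epsilon^2/\rho$.

**Membership in PLS.** States have polynomial length, and (3) lets us check legality in polynomial time. Give a legal state the potential $\sum_kt_k(T+1)^k$. Its neighbor is the result of one iteration, or the state itself if the algorithm stops. Give every other string potential $-1$, with the empty state as its neighbor.

Step 1 preserves legality and raises the potential by one. In step 3 we have $k+1<K$, because there are no $K$-replies. The list $\mathcal S_{k+1}$ is not full, by the choice of $k$. Its pending iterate is $c_k$, so the new entry is legal. The potential gains $(T+1)^{k+1}$ and loses at most $(T+1)^{k+1}-1$.

Every local maximum is therefore a legal stopping state. This proves membership in PLS and the iteration bound.

**Membership in CLS.** Let $f$ be smooth, let $F=(\nabla_xf,-\nabla_yf)$, and put $z^+=\pi_{\mathcal X\times\mathcal Y}[z-F(z)]$. This map is Lipschitz and can be approximated in polynomial time. Finding $z$ with $\|z-z^+\|\le\zeta$ is therefore in PPAD [24, 3]. The projection inequality gives $\langle F(z),z-z'\rangle\le2(M+D)\zeta$ for all feasible $z'$. By Lemma 1(b), the point mass at $z$ is $\epsilon$-stationary when $\zeta=\epsilon^2/(2\rho(M+D))$. Hence the problem is in PPAD $\cap$ PLS, which equals CLS [14]. ∎

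## Appendix C. Proof of Theorem 2

Put $J=H+1$ and $\tau=\epsilon$.

### C.1 Records and their encoding

The *truncations* of a time $t$ are $t^{(k)}=b^k\lfloor t/b^k\rfloor$ for $0\le k\le H$. A *record* $r$ consists of a time $t(r)$ and one valid name at each distinct truncation of $t(r)$. Let $\mathcal R$ be the set of records. Add a symbol $\bot$ with $t(\bot)=-1$.

A record is *terminal* if its name at $t(r)$ gives an end. Every truncation of $t+1$, other than $t+1$ itself, is a truncation of $t$. A non-terminal record $r$ therefore determines a record $r^+$ at time $t(r)+1$, using $\mathrm{next}$ for the new name. Let $\bot^+$ be the record at time $0$ with name $0^n$.

A truncation of a truncation of $t$ is a truncation of $t$. Hence $r^+$ restricts to a record at each truncation of its time. Let $\mathrm{Hint}(r)$ be the set of these at most $J$ records. For terminal $r$, let $\mathrm{Hint}(r)$ be empty.

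Encode records canonically by $\ell$ bits, and let $q$ be the least power of $4$ exceeding $200\ell/\tau^6$. Regard the bits of $r$ as the coefficients of a polynomial over $\mathbb F_q$. Let $e_r\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator vector of its graph. These are rational unit vectors, and for $r\ne r'$,

$$0\le\langle e_r,e_{r'}\rangle\le\mu:=\ell/q\le\tau^2/200.$$

For $x$ in the unit ball, put $s_r(x)=[\langle e_r,x\rangle-\tau]_+$. Call $r$ *active* at $x$ if $s_r(x)>0$.

**Lemma 4.** *(a) At most $2/\tau^2$ records are active at $x$, and $\sum_rs_r(x)^2\le1$. (b) A matrix whose columns are at most $4/\tau^2$ distinct vectors $e_r$ has norm at most $1.01$. (c) The active records can be listed in polynomial time.*

*Proof.* (a) If $k$ records are active, summing their vectors gives $k^2\tau^2\le k+\mu k^2$. Hence $k\le2/\tau^2$. Also, with $s=(s_r(x))_r$,

$$\|s\|^2+\tau\|s\|_1=\Big\langle\sum_rs_re_r,x\Big\rangle\le\big(\|s\|^2+\mu\|s\|_1^2\big)^{1/2}.$$

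Squaring and using $\mu\le\tau^2$ gives $\|s\|\le1$.

(b) The Gram matrix has norm at most $1+4\mu/\tau^2\le1.02$.

(c) We use the following theorem [25]. Given $\mathcal P\subseteq\mathbb F_q^2$, all polynomials of degree at most $\ell$ through more than $\sqrt{\ell|\mathcal P|}$ points of $\mathcal P$ can be listed deterministically in time polynomial in $q$ and $\ell$.

Let $\mathcal P$ be the coordinates where $x$ is at least $\tau/(2\sqrt q)$, so $|\mathcal P|\le4q/\tau^2$. The other coordinates contribute at most $\tau/2$ to $\langle e_r,x\rangle$. By Cauchy–Schwarz, the graph of an active record contains more than $\tau^2q/4$ points of $\mathcal P$. This exceeds $\sqrt{\ell|\mathcal P|}$ because $q>64\ell/\tau^6$. List the candidates and keep those that are active records. ∎

### C.2 The objective

Set $p_r(x)=s_r(x)^2$ for $r\in\mathcal R$ and $p_\bot(x)=1-\sum_{r\in\mathcal R}p_r(x)$. This is a probability distribution. With $r,r'$ ranging over $\mathcal R\cup\{\bot\}$, define

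$$h_r=\frac1{100J}\sum_{r'\in\mathrm{Hint}(r)}e_{r'},\qquad h(x)=\sum_rp_r(x)h_r,$$

$$\phi_y(t)=\sum_{r'}p_{r'}(y)\,\mathrm{sgn}(t-t(r')),\qquad \Phi(x,y)=\sum_rp_r(x)\,\phi_y(t(r)).$$

The objective is

$$f(x,y)=-\Phi(x,y)-\langle x,h(y)\rangle+\langle y,h(x)\rangle. \tag{4}$$

Both $\Phi$ and $f$ are antisymmetric. We have $|\Phi|\le1$ and $\|h_r\|\le0.01$, so $|f|\le2$. The function $f$ is continuously differentiable, with

$$-\nabla_xf(x,y)=2\sum_{r\in\mathcal R}c_r(y)s_r(x)e_r+h(y), \tag{5}$$

$$c_r(y)=\phi_y(t(r))-\phi_y(-1)-\langle y,h_r-h_\bot\rangle.$$

By Lemma 4(c), $f$ and $\nabla f$ can be evaluated exactly in polynomial time.

Since $|c_r|\le2.02$, Lemma 4 shows that (5) has norm at most $5$. Applying Lemma 4(b) to the records active at either of two points shows that $x\mapsto s(x)$ is $1.01$-Lipschitz, and that (5) is $4.2$-Lipschitz in $x$.

It also gives $\|p(y)-p(y')\|_1\le4.04\|y-y'\|$. Thus each $c_r$ is $8.1$-Lipschitz, and (5) is $16.5$-Lipschitz in $y$. By antisymmetry, $\nabla f$ is $21$-Lipschitz. So $f$ is smooth and Assumption 1 holds with the stated constants.

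### C.3 Recovering a solution

Let $\sigma$ be $\epsilon$-stationary. List the records active at all values of $X$ and $Y$. If one is terminal, return its end. Otherwise compute $r^+$ for these records and for $\bot$. If their names include a collision, return it.

Suppose neither happens. We claim that for every value $x$ of $X$,

$$\gamma(x)\le\tfrac32\rho\tau^2\quad\Longrightarrow\quad\mathbb E[\Phi(x,Y)\mid X=x]\ge\tfrac13. \tag{6}$$

Fix such an $x$. Let $Q(r)$, $\phi$, $c_r$ and $\bar h$ be the expectations of $p_r(Y)$, $\phi_Y$, $c_r(Y)$ and $h(Y)$ given $X=x$. Put

$$C=1-\phi(-1)\in[1,2],\qquad a_r=\phi(t(r))-\phi(-1)\in[0,C].$$

Then $|c_r-a_r|\le0.02$, and $g:=-\nabla f_x(x)=2\sum_rc_rs_r(x)e_r+\bar h$.

**Step 1: a common hint is ahead of most opponents.** Draw $r\sim Q$ and let $t=t(r)+1$. Let $t_0$ be the least integer with $\Pr(t\le t_0)\ge7/8$. Then $\Pr(t\ge t_0)>1/8$.

Let $\mathcal T$ consist of the multiples of $b^k$ in $[t_0,t_0+b^{k+1})$, for $0\le k\le H$. It has at most $bJ$ elements, and every $t\ge t_0$ has a truncation in $\mathcal T$. Indeed, take the largest $k$ with $t^{(k)}\ge t_0$. If $k=H$, then $t^{(k)}=t_0=0$. Otherwise $t^{(k)}<t^{(k+1)}+b^{k+1}<t_0+b^{k+1}$.

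Since we found no collision, at most $\kappa^J$ hinted records have any given time. Some record $r^*$ with $t(r^*)\ge t_0$ therefore belongs to $\mathrm{Hint}(r)$ with probability at least $1/(8bJ\kappa^J)$. The code vectors have nonnegative inner products, so

$$\langle\bar h,e_{r^*}\rangle\ge\frac1{800\,bJ^2\kappa^J}=125\tau.$$

Moreover, $t(r)<t(r^*)$ with probability at least $7/8$. Hence $\phi(t(r^*))\ge3/4$ and $c_{r^*}\ge C-0.27>0$.

**Step 2: the gradient is large.** Let $x^+=\pi_{\mathcal X}[x+g/(3\rho)]$. Smoothness and the projection inequality give

$$\gamma(x)\ge\langle g,x^+-x\rangle-\tfrac32\rho\|x^+-x\|^2\ge\tfrac32\rho\|x^+-x\|^2.$$

Thus $\|x^+-x\|\le\tau$. Since $\mathcal X$ is the unit ball,

$$g=63(x^+-x)+\lambda x^+,$$

where $\lambda\ge0$, and $\|x^+\|=1$ if $\lambda>0$.

Put $z=\langle e_{r^*},x^+\rangle$, so that $s_{r^*}(x)\ge[z]_+-2\tau$. The active records other than $r^*$ contribute at most $4.04\mu\sqrt2/\tau\le\tau$ in absolute value to $\langle g,e_{r^*}\rangle$. Therefore

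$$\lambda z\ge2c_{r^*}([z]_+-2\tau)+125\tau-\tau-63\tau>2c_{r^*}[z]_+.$$

It follows that $z>0$ and $\lambda>2c_{r^*}$. Hence $\|x^+\|=1$ and $\|g\|\ge\lambda-63\tau\ge2C-0.541$.

**Step 3: the player is winning.** Let $\beta=(\sum_ra_r^2p_r(x))^{1/2}\le2$. By Lemma 4,

$$\|g\|\le2.02(\beta+0.02)+0.01\le2\beta+0.1.$$

With Step 2, this gives $\beta\ge C-1/3$. Since $0\le a_r\le C$,

$$\mathbb E[\Phi(x,Y)\mid X=x]=1-C+\sum_ra_rp_r(x)\ge1-C+\frac{\beta^2}C\ge\frac13.$$

This proves (6).

By (2) and Markov's inequality, the hypothesis of (6) fails with probability at most $2/(3\rho^2)<1/600$. Since $|\Phi|\le1$, we get $\mathbb E\,\Phi(X,Y)>0$. Exchanging the players gives $\mathbb E\,\Phi(Y,X)>0$, which contradicts antisymmetry. So the procedure finds an end or a collision. ∎

## Appendix D. Proof of Theorem 3

### D.1 Path instances

A *path instance* on the grid $[N]\times[N]$ is a family of vertex-disjoint paths whose edges go from one row to the next. One path, with at least one edge, starts at the *source* $(1,1)$. A query at a vertex returns its incident edges. An *endpoint* is a vertex other than the source with exactly one incident edge.

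The problem PATH asks for an endpoint. Its size parameter is $\log N$. It is a special case of End-of-Line, and the row number is a potential, so it is in PPAD $\cap$ PLS. The problem PATH$_3$ also accepts three non-isolated vertices in one row.

Below, $L$ bounds the number of queries in any one evaluation or conversion of a supposed reduction. We will have $L=N^{o(1)}$, and all sets of answers will have size polynomial in $L$. We take $N$ large, so these sizes are far below $N$.

Fix the answers $\alpha_0$ at the first $\bar s$ vertices of a longer path from the source, where $\bar s$ is chosen later. A *view* is a set of answers that contains $\alpha_0$, agrees with some instance, and includes no answer at an endpoint. The edges it mentions form an instance that agrees with it. We use three properties of a view:

- It is *plain* if these edges form one path.
- Its *width* is the largest number of their vertices in one row.
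- It has *margin* $s\le\bar s$ if its answered non-isolated vertices outside $\alpha_0$ lie in rows $s,\dots,N-s$.

Plain views have width $1$ and margin $\bar s$. A subset of a view that contains $\alpha_0$ is again a view, with the same margin and no larger width. A view *forces* a solution of the reduced instance if that solution is correct for every path instance agreeing with the view.

**Lemma 5.** *(a) A view with margin $s\ge3$ can be extended to answer any vertex, with margin $s-1$ and no increase in width. A plain view stays plain. (b) In a reduction from PATH, no view with margin $L+3$ forces a solution. For PATH$_3$, the same holds for views of width at most $2$.*

*Proof.* (a) If the vertex has zero or two mentioned edges, answer accordingly. Otherwise suppose it lacks a successor; a missing predecessor is handled symmetrically. If a non-isolated vertex in the next row lacks a predecessor, that vertex is unanswered, and we join the two. If there is none, the next row has fewer non-isolated vertices than the current row, and we join to an unused vertex.

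(b) Use (a) to answer the queries of the conversion, and then its output if that is a single vertex. In the instance formed by the resulting view, the output is not an endpoint. If the width is at most $2$, it is not a valid triple either. ∎

We now describe a way to generate answers that rarely conflict. Start from a plain view $\alpha_1$. At round $t$, let $Q_t$ be all the answers, at most $L$, read by some computation. Suppose that $\beta_t=\alpha_t\cup Q_t$ is a view with margin $s$. Let $W_t$ be the vertices on paths of $\beta_t$ other than the source's path. Obtain $\alpha_{t+1}$ from $\beta_t$ by deleting those paths and answering every vertex of $W_t$ as isolated.

Then $\alpha_{t+1}$ is plain, contains $\alpha_t$, and has at most $4L$ more answers. The sets $W_t$ are disjoint. Say that $t<t'$ *clash* if $Q_{t'}$ answers a vertex of $W_t$. Each index clashes with at most $L$ earlier indices.

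**Lemma 6.** *If no two indices in a set $\mathcal J$ clash, some view with margin $s$ contains $\alpha_1$ and every $Q_t$ with $t\in\mathcal J$. Its width is at most the sum of the widths of these $\beta_t$.*

*Proof.* Start from $\beta_{\max\mathcal J}$. For each other $t\in\mathcal J$, replace the answers on $W_t$ by those in $\beta_t$. The restored paths are disjoint from all the others.

An answer in $Q_t$ at a vertex of $W_t$ is now present. Any other answer in $Q_t$ belongs to $\alpha_{t+1}$, so its vertex lies in no later $W_{t'}$. It lies in no earlier $W_{t'}$ with $t'\in\mathcal J$, because there is no clash. That answer is therefore retained. The answers of $\alpha_1$ are never changed. The margin and width bounds follow from the construction. ∎

### D.2 Proof of part (a)

A one-sided solution solves all three problems. It suffices to rule out a black-box reduction from PATH to the one-sided problem. Suppose there is one, and use the parameters of Section 3. They are polynomial in $\log N$, as is $L$. Put

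$$m=\lceil(8GD/\delta)^2\rceil,\qquad T'=\max\{T,4m^2L\},\qquad s_j=(j+1)(mTL+L+3),\qquad \bar s=s_K.$$

For $0\le j\le K$, define

$$\omega_j=\min_{\alpha,u}\ \max_{y,Q}\ \tilde f(u,y).$$

The minimum is over grid points $u$ and plain views $\alpha$ with at most $\bar s+4jLT'$ answers. The maximum is over grid points $y$ and complete sets of answers $Q$ for the evaluation at $(u,y)$, such that $\alpha\cup Q$ is a view with margin $s_j$. The value $\tilde f(u,y)$ is computed from $Q$. Lemma 5(a) shows that such pairs exist.

We have $|\omega_j|\le B+\delta$ and $K\delta>2B+2\delta$. Hence some $j<K$ satisfies

$$\omega_{j+1}\ge\omega_j-\delta. \tag{7}$$

Let $(\alpha_1,c)$ attain $\omega_j$, and set $u_1=c$. Run the process of D.1 for $T'$ rounds with margin $s_{j+1}$. At round $t$, the definition of $\omega_{j+1}$ supplies $(y_t,Q_t)$ with $\tilde f(u_t,y_t)\ge\omega_{j+1}$. Let $\tilde g_t$ be the subgradient of $f(\cdot,y_t)+\rho\|\cdot-c\|^2$ at $u_t$ computed from $Q_t$. Put $u_{t+1}=\mathrm{Step}(u_t,\tilde g_t)$.

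By Lemma 3, the average of the affine functions $A_t(u)=\langle\tilde g_t,u-u_t\rangle$ is at least $-3\delta/4$ on $\mathcal X$. Sample $m$ indices independently and uniformly. The probability of a clash is at most $m^2L/T'\le1/4$.

Writing $A_t(u)=A_t(c)+\langle\tilde g_t,u-c\rangle$ shows that the expected uniform error of the sample average is at most $2GD/\sqrt m\le\delta/4$. So there is a sample $\mathcal J$ with no clash and uniform error at most $\delta$.

Apply Lemma 6 to this sample. In every instance agreeing with the resulting view, the subgradient inequality, the bound $\xi D\le\delta/4$, and (7) give

$$\min_u\Big\{\frac1m\sum_{t\in\mathcal J}f(u,y_t)+\rho\|u-c\|^2\Big\}\ge\omega_{j+1}-3\delta\ge\omega_j-4\delta.$$

Now run Ascent$(c,y_t)$ for $t\in\mathcal J$, answering queries by Lemma 5(a). This uses at most $mTL$ queries, so the final view has margin $s_j$. The answers for each evaluation, together with $\alpha_1$, form a view with that margin. By the choice of $(\alpha_1,c)$, every computed value is at most $\omega_j$. Lemma 3 gives

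$$\max_v\{f(c,v)-\rho\|v-y_t\|^2\}\le\omega_j+2\delta.$$

The final view thus forces $\mathrm{Gap}\le6\delta=\epsilon^2/\rho$ for the uniform distribution on the sampled pairs $(c,y_t)$. This contradicts Lemma 5(b). ∎

### D.3 Proof of part (b)

Take $b=2^H$ and $N=b^H$. Then PATH$_3$ reduces to LINE$(b,H,2)$ by using rows as times, non-isolated vertices as valid names, and successors as next names. By Theorem 2, it reduces to the smooth correlated problem, and hence to each of the three problems, with all parameters $2^{O(H)}=N^{o(1)}$.

Suppose (b) fails. Composing reductions and using Lemma 2, we reduce PATH$_3$ to LINE$(2,H',1)$, where $H'$ and all query counts are at most $L=N^{o(1)}$. Set $\bar s=L+3$, and call a view *thin* if it has width $1$ and margin $\bar s$.

Consider a time $i$ of the reduced instance. A plain view $\alpha$ is *positive* at $i$ if it contains all answers of a successful validity test at time $i$. It is *negative* at $i$ if $\alpha\cup Q$ is not a thin view for any such set of answers $Q$. Both properties persist under plain extensions.

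We claim that $O(L^2)$ further answers make any plain view $\alpha_1$ positive or negative at $i$. Run the process of D.1. Whenever $\alpha_t$ is neither, choose $Q_t$ showing that a name $w_t$ is valid at $i$, with $\beta_t$ thin. If $W_t$ is empty, then $\alpha_{t+1}$ is positive.

Suppose there are $L+2$ rounds with nonempty $W_t$. The last index $t'$ fails to clash with some earlier $t$. By Lemma 6, a view of width at most $2$ and margin $\bar s$ contains both $Q_t$ and $Q_{t'}$. There are two cases.

- If $w_t=w_{t'}$, the deterministic test reads the same answers, so $Q_t=Q_{t'}$. Since $Q_t$ answers a vertex of $W_t$, this is a clash.
- If $w_t\ne w_{t'}$, the view forces a collision, contrary to Lemma 5(b).

Both are impossible, which proves the claim.

Extend $\alpha_0$ to a plain view that is positive at time $0$, and regard time $2^{H'}$ as negative. Binary search, using the claim $H'$ times, gives a plain view with $O(L^3)$ answers that is positive at some $i$ and negative at $i+1$. Let $w$ be the name it shows to be valid at $i$.

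If $i=2^{H'}-1$, then $(i,w)$ is an end. Otherwise extend the view, keeping it plain, to compute $\mathrm{next}(i,w)$ and test that name at time $i+1$. Plain views are thin, so the test fails. In both cases a plain view forces an end, contrary to Lemma 5(b). ∎
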